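# Minimax estimation of a smooth error density in linear model over all fixed designs, without moment conditions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The accuracy with which a density can be estimated from a direct sample is well understood. For a density with $s$ derivatives the best pointwise rate is $n^{-s/(2s+1)}$; see Tsybakov (2009). Regression errors, however, are not sampled directly. Consider the linear model

$$y_i=\boldsymbol x_i'\beta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

with known vectors $\boldsymbol x_i\in R^p$ and an unrestricted coefficient $\beta$. The errors are i.i.d., have median zero, and have an unknown density $f$. This is the setting of least absolute deviations (LAD) analysis, where $f$ is needed to check the model and $f(0)$ is needed to standardize estimates and tests.

Chai, Li and Tian (1991) and Chai and Li (1993) estimated $f$ by smoothing least squares residuals. Li (1995), taking up remarks of Powell (1984) and Rao (1988) on the difficulty of estimating $f(0)$, smoothed LAD residuals and thereby avoided moment conditions. For fixed $p$ and a bounded, asymptotically nonsingular design, she obtained consistency, and the rate $n^{-1/4}\log n$ for locally Lipschitz $f$.

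Efromovich (2005) later showed that residuals can be as good as the errors themselves when the regression function is smooth. The situation changes when there are many unrestricted coefficients. Portnoy (1986) and Mammen (1996) found a bias of order $p/n$ in the empirical distribution of residuals. El Karoui and Purdom (2018) proposed to deconvolve residuals, using the approximate normality of prediction errors under a random design. For replicated observations, Horowitz and Markatou (1996), Li and Vuong (1998) and Delaigle, Hall and Meister (2008) recover an error law whose characteristic function has no zeros. Bias corrections of high order are available for known or parametric error laws; see Koltchinskii and Zhilova (2021) and Bonhomme, Jochmans and Weidner (2024). To our knowledge, these works leave the basic question open: how accurately can $f$ be estimated in (1.1) if only the size of the design is specified?

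We answer this question up to constant factors for smooth densities. Let $s\ge1$, $L\ge1$ and $k_s=\lceil s\rceil-1$. Let $\mathcal F(s,L)$ be the class of densities such that

$$\max_{0\le j\le k_s}\|f^{(j)}\|_\infty\le L,\qquad |f^{(k_s)}(x)-f^{(k_s)}(y)|\le L|x-y|^{s-k_s}, \tag{1.2}$$

$$med(e_1)=0,\qquad f(0)\ge 1/L,\qquad P(|e_1|>L)\le 1/10. \tag{1.3}$$

The last condition only fixes a scale, and the tails may be arbitrarily heavy. Put $p_n=n^{(2s-1)/(2s+1)}$ and

$$r_{n,p}=n^{-s/(2s+1)}+\left(\frac{p}{n\log(2+p/p_n)}\right)^{s/2}+\left(\frac pn\right)^s. \tag{1.4}$$

Our main result, Theorem 5.1, has two parts. For all $1\le p\le n$ and **every** design, some estimator has pointwise risk at most $Cr_{n,p}$ over $\mathcal F(s,L)$. In the one-way layout, if $L$ exceeds a constant depending on $s$, every estimator of $f(0)$ has maximal risk at least $cr_{n,p}$. Thus the minimax risk of the worst design has three regimes.

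| Number of regressors | Order of the risk |
|---|---|
| $p\le p_n$ | $n^{-s/(2s+1)}$, as for observed errors |
| $p_n\le p\le n/\log n$ | $\{p/(n\log(2+p/p_n))\}^{s/2}$ |
| $n/\log n\le p\le n$ | $(p/n)^s$ |

No condition is placed on the rank, leverages or magnitude of the design, and $f$ need not be symmetric. The first two regimes resemble deconvolution with normal noise of small variance $p/n$; compare Fan (1992). The third arises from an exact loss of identifiability.

The upper bound starts from differences of responses, whose errors are symmetric, as in Honoré and Powell (1994). We fit the model to such differences in several independent blocks. The error of the average fit then has the same law as the alternating average of the fits, which is observable. This adapts the use of replicate differences in Delaigle, Hall and Meister (2008). The difficulty is that we have only one observable copy, so its averages over rows must concentrate for every design and every tail behavior. For $p\le n/(\log n)^2$ we obtain this from Huber estimators. For larger $p$ we construct a fit that varies continuously with the proportion of responses that are changed.

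Section 2 lists known results. Sections 3 and 4 treat the two ranges of $p$. Section 5 contains the lower bounds and the main theorem, and section 6 returns to the LAD test.

## 2. Preliminaries

Positive constants $c,C$ depend only on $s$ and $L$. We write $\mu_i=\boldsymbol x_i'\beta$, $V\subset R^n$ for the column space of the design, and $F$ for the distribution function of $f$. The Fourier transform is $g^*(t)=\int\exp(\mathrm itx)g(x)dx$, and $\varphi=f^*$. For a random variable, $\|Y\|_P=(E|Y|^2)^{1/2}$. The symbol $\operatorname{av}$ denotes an arithmetic mean.

Every $f\in\mathcal F(s,L)$ is bounded by $L$ and is $L$-Lipschitz. Hence $f\ge1/(2L)$ near zero, and

$$|F(x)-1/2|\ge c\min(|x|,1),\qquad P(|e_1-e_2|<|x|)\ge c\min(|x|,1). \tag{2.1}$$

Fix a kernel $K$ such that $K^*$ is smooth and even, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Put $K_T(x)=TK(Tx)$. All moments of $K$ of positive order vanish, so

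$$\|f*K_T-f\|_\infty+\|F*K_T-F\|_\infty\le CT^{-s},\qquad T\ge1. \tag{2.2}$$

The Cauchy–Schwarz inequality and Plancherel's identity give

$$\|g\|_1\le C(\|g^*\|_2+\|(g^*)'\|_2). \tag{2.3}$$

Our final estimators are always truncated to $[0,L]$. An exceptional event therefore costs at most $L$ times its probability, and bounded $n$ or bounded $n/p$ needs no proof. Auxiliary randomization is removed by taking the conditional expectation given the data, which does not increase the risk.

The following inequalities can be found in Boucheron, Lugosi and Massart (2013).

**THEOREM 2.1.** (*Concentration*).

(i) *If $G$ is a standard normal vector and $H$ is locally Lipschitz, then $var\,H(G)\le E|\operatorname{grad}H(G)|^2$. If $H$ is real and $b$-Lipschitz, then $P(|H(G)-EH(G)|>t)\le2\exp\{-t^2/(2b^2)\}$.*

(ii) (*Efron–Stein*). *The variance of a function of independent arguments is at most the sum of its expected conditional variances in each argument, given the others.*

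(iii) *For $N$ i.i.d. observations and a class of sets of VC dimension $d\ge1$, the maximal difference between empirical and true probabilities exceeds $C\sqrt{d/N}+t$ with probability at most $\exp(-2Nt^2)$.*

**THEOREM 2.2.** (*Sums of Matrices*).

(i) (*Tropp (2012)*). *Let $Y_l$ be independent nonnegative definite $d\times d$ matrices with $\|Y_l\|\le b$ and $aI_d\le\sum EY_l\le a'I_d$. Then $(a/2)I_d\le\sum Y_l\le2a'I_d$, except with probability at most $2d\exp\{-a/(8b)\}$.*

(ii) (*Mackey et al. (2014)*). *Let $Y_{ij}$, $1\le i,j\le N$, be fixed symmetric $d\times d$ matrices with sum zero, $\|Y_{ij}\|\le b$ and $\|N^{-1}\sum Y_{ij}^2\|\le v$. For a uniform random permutation $\pi$,*

$$P\Big(\Big\|\sum_iY_{i\pi(i)}\Big\|\ge t\Big)\le2d\exp\{-ct^2/(v+bt)\}.$$

**THEOREM 2.3.** (*Reweighting; Cohen et al. (2015)*). *For any subspace $W\subset R^n$ and $\delta>0$, there are weights $w_i\in[0,1]$, at most $\dim W/\delta$ of them different from $1$, such that $w_i^2v_i^2\le\delta\sum_jw_j^2v_j^2$ for all $v\in W$ and all $i$.*

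## 3. Nonparametric density estimate of $f(x)$ based on Huber estimators

In this section $p\le n/(\log n)^2$ and $n$ is large. By discarding one observation we may take $n$ even. Put $\lambda=\log(2+p/p_n)$ and

$$\delta=\frac{16p}{n},\qquad T=\frac{\kappa n^{1/(2s+1)}}{1+\sqrt{p/(p_n\lambda)}},\qquad B=\lceil C_1T^2\delta\rceil,\qquad A=4^B. \tag{3.1}$$

The constant $C_1$ is fixed in Lemma 3.3, and $\kappa$ is then chosen small. The constants in Lemmas 3.1 and 3.2 depend on neither.

Since $T^2\delta\le16\kappa^2\lambda$, we can make $B\delta\log n$ smaller than any given constant for large $n$, and also ensure $A^6\le C(2+p/p_n)$. Moreover,

$$T^{2s+1}/n\le\big(1+\sqrt{p/(p_n\lambda)}\big)^{-3}\le C/(2+p/p_n).$$

Therefore

$$T^{-s}+A^3\sqrt{T/n}\le Cr_{n,p}. \tag{3.2}$$

### 3.1. Some lemmas

**LEMMA 3.1.** *From the design alone one can choose weights $w_i\in[0,1]$, vectors $z_i\in R^d$ with $d\le p$, $2B$ blocks of pairs of rows, and a set $J$ of at least $n/2$ further rows, with no row used twice, such that the following hold. Here $a_{ij}=\min(w_i,w_j)(z_i-z_j)$.*

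(i) *For each $\beta$ there are $\alpha,\gamma$ such that $\mu_i=\alpha+z_i'\gamma$ whenever $w_i>0$.*

(ii) *On $J$ we have $w_i=1$ and $|z_i|^2\le\delta$. Also $\sum_Jz_iz_i'\le I_d$.*

(iii) *We have $|a_{ij}|^2\le4\delta$, and in each block $(c/B)I_d\le\sum a_{ij}a_{ij}'\le(C/B)I_d$.*

PROOF. Apply Theorem 2.3 to the span of $V$ and the constant vector. At most $n/8$ weights differ from $1$. On the rows with positive weight, take an orthonormal basis of the complement of the constants in the weighted inner product. Put $z_i=0$ on the other rows. This gives (i), together with

$$\sum w_i^2z_i=0,\qquad \sum w_i^2z_iz_i'=I_d,\qquad w_i^2|z_i|^2\le\delta.$$

Divide the rows into halves $H_1,H_2$. Each contains at least $n/4$ rows of weight $1$. Put $\bar G=(2/n)\sum_{H_1\times H_2}a_{ij}a_{ij}'$. For a unit vector $\theta$ write $v_i=\theta'z_i$ and $g=\theta'\bar G\theta$, and let $m_k$ be the mean of $v_i$ over the rows of weight $1$ in $H_k$. By Jensen's inequality,

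$$\sum_{H_1}w_i^2(v_i-m_2)^2\le2g,\qquad \sum_{H_2}w_i^2(v_i-m_1)^2\le2g,\qquad n(m_1-m_2)^2\le8g.$$

Hence $1\le\sum_iw_i^2(v_i-m_2)^2\le14g$. Since $(\theta'a_{ij})^2\le2w_i^2v_i^2+2w_j^2v_j^2$, both $\bar G$ and the Gram matrix of any matching are at most $2I_d$.

Apply Theorem 2.2(ii) to $a_{ij}a_{ij}'-2\bar G/n$, with $b=4\delta$ and $v=8\delta$. It shows that some matching of $H_1$ with $H_2$ has Gram matrix at least $I_d/28$. Assign its pairs independently, each going to any given block with probability $1/(8B)$ and remaining unused with probability $3/4$. By Theorem 2.2(i) and Chebyshev's inequality, with positive probability (iii) holds and at most $3n/8$ rows are used. Let $J$ consist of the unused rows of weight $1$. □

For a pair $l=(i,j)$, write $a_l=a_{ij}$, generate an independent standard normal variable $N_l$, and put

$$Y_l=\min(w_i,w_j)(y_i-y_j)+N_l=a_l'\gamma+\xi_l.$$

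Let $[x]_b$ denote the truncation of $x$ to $[-b,b]$. The Huber estimator $\hat\gamma_k$ is a solution of $\sum_la_l[Y_l-a_l'\hat\gamma_k]_2=0$, the sum running over block $k$. Gaussian inequalities were applied to fixed-design M-estimators with strongly convex losses by Lei, Bickel and El Karoui (2018). The next lemma makes them available here.

**LEMMA 3.2.** *There are independent standard normal vectors $G_k$, determined by the errors $\xi_l$ of the respective blocks, and odd $C\sqrt B$-Lipschitz maps $\Delta_k$, such that with probability at least $1-1/n$,*

$$\hat\gamma_k-\gamma=\Delta_k(G_k),\qquad k=1,\dots,2B.$$

PROOF. Fix a block. Each $\xi_l$ has a positive symmetric density, which by (1.3) is at least $c$ on $[-3,3]$. The quantile transformation represents $\xi_l$ as an odd function of a standard normal variable, and $[\xi_l]_3$ is a $C$-Lipschitz function of that variable. Let $G$ be the vector of these normal variables. Define

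$$\psi(\xi,u)=[\xi-[u]_1]_2-(u-[u]_1).$$

This function is nonincreasing in $u$, is a $1$-Lipschitz function of $[\xi]_3$, and equals $\xi-u$ when $|\xi|\le1$.

Let $\mathcal A$ be the symmetric set of values of $G$ for which $\sum_{|\xi_l|\le1}a_la_l'\ge(c/B)I_d$. For a suitable $c$, Theorem 2.2(i) gives $P(\mathcal A^c)\le2p\exp\{-c/(B\delta)\}$. On $\mathcal A$, the equation $\sum a_l\psi(\xi_l,a_l'\Delta)=0$ describes the minimum of a strongly convex function. It therefore has a unique root $\Delta(G)$, which is odd in $G$.

For $G,\tilde G\in\mathcal A$ with roots $\Delta,\tilde\Delta$, monotonicity and the two equations give

$$\frac cB|\Delta-\tilde\Delta|^2\le\sum_l\{\psi(\xi_l,a_l'\tilde\Delta)-\psi(\tilde\xi_l,a_l'\tilde\Delta)\}\,a_l'(\Delta-\tilde\Delta)\le\frac C{\sqrt B}|G-\tilde G|\,|\Delta-\tilde\Delta|.$$

By Kirszbraun's theorem, $\Delta$ extends to the whole space with Lipschitz constant $C\sqrt B$. Replacing the extension by its odd part does not change it on $\mathcal A$.

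Now $a_l'\Delta(G)$ has mean zero and is $C\sqrt{B\delta}$-Lipschitz. Thus $\max_l|a_l'\Delta|\le1/2$, except with probability $2n\exp\{-c/(B\delta)\}$. When this holds and $G\in\mathcal A$, the vector $\gamma+\Delta$ solves Huber's equation. Huber's convex objective is strictly convex near this point, so the solution is unique. Summing the exceptional probabilities over the blocks completes the proof. □

For $i\in J$ define the residuals $\hat e_i$ and the observable quantities $v_i$ by

$$\hat e_i=y_i-\frac1{2B}\sum_kz_i'\hat\gamma_k=\alpha+e_i-u_i,\qquad v_i=\frac1{2B}\sum_k(-1)^kz_i'\hat\gamma_k. \tag{3.3}$$

In the analysis we replace $\hat\gamma_k$ by $\gamma+\Delta_k$, at a cost $L/n$ in risk. The $\Delta_k$ are independent and symmetric, so the vectors $u$ and $v$ have the same law. By Lemma 3.1(ii), both are odd $C$-Lipschitz functions of $(G_1,\dots,G_{2B})$, and each coordinate is $C\sqrt\delta$-Lipschitz.

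Split $J$ into sets $J_1,J_2$ with at least $n/5$ rows each. The following definitions are made separately for each set, with averages taken over that set. Fix a smooth function $\rho$, with $\rho,\rho',\rho''$ bounded and $\rho(x)=1/x$ for $x\ge1$. Put

$$\hat g(t)=\operatorname{av}\cos(tv_i),\qquad g_u(t)=\operatorname{av}\exp(-\mathrm itu_i),\qquad \Gamma(t)=g_u(t)A\rho(A\hat g(t))-1.$$

**LEMMA 3.3.** *If $C_1$ is large enough, then for $|t|\le T$,*

$$\|\Gamma(t)\|_P\le CA^2|t|/\sqrt n,\qquad \|\Gamma'(t)\|_P\le CA^3(1+|t|)/\sqrt n.$$

PROOF. The functions $\hat g$ and $g_u$ have the common mean

$$g(t)=\operatorname{av}_i\prod_{k=1}^{2B}E\cos\{tz_i'\Delta_k/(2B)\}.$$

Since $E(z_i'\Delta_k)^2\le CB\delta$, each factor is at least $1-CT^2\delta/B\ge1/2$. Thus $g\ge1/A$, and $gA\rho(Ag)=1$ on $[-T,T]$.

By Theorem 2.1(i), $var(\operatorname{av}H(u_i))\le Cn^{-2}\sum E|H'(u_i)|^2$, and likewise for $v$. Hence $\hat g(t)$ and $g_u(t)$ have standard deviations at most $C|t|/\sqrt n$. Their derivatives have standard deviations at most $C(1+|t|)/\sqrt n$. Also $|g'|\le C$. Subtracting the identity $gA\rho(Ag)=1$ and its derivative, we find

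$$|\Gamma|\le CA^2(|g_u-g|+|\hat g-g|),$$

$$|\Gamma'|\le CA^3(|g_u-g|+|\hat g-g|+|g_u'-g'|+|\hat g'-g'|).$$

The assertions follow. □

### 3.2. The estimator and its risk

For $k=1,2$, define a real kernel $\hat K$ and preliminary estimators from the set $J_k$ by

$$\hat K^*(t)=K^*(t/T)A\rho(A\hat g(t)),\qquad \hat f_k(x)=\operatorname{av}\hat K(x-\hat e_i),\qquad \hat F_k(x)=\int_{-\infty}^x\hat f_k.$$

They estimate the law of $\alpha+e_1$. Let $\alpha_0$ be the median of the residuals in $J_1$, and put

$$\hat\alpha=\alpha_0-1+\int_{\alpha_0-1}^{\alpha_0+1}I_{(\hat F_1(x)<1/2)}\,dx,\qquad \hat f(x)=\hat f_2(x+\hat\alpha), \tag{3.4}$$

with $\hat f$ truncated to $[0,L]$.

**THEOREM 3.1.** (*Upper Bound for $p\le n/(\log n)^2$*). *For every design with $p\le n/(\log n)^2$, the estimator (3.4) satisfies $E|\hat f(x)-f(x)|\le Cr_{n,p}$ for all $x$, all $\beta$ and all $f\in\mathcal F(s,L)$.*

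PROOF. The estimator is unchanged by a common shift of the residuals, so take $\alpha=0$. Condition on the blocks. The variance of $\hat f_k(x)$ is at most $C\|\hat K\|_2^2/n\le CA^2T/n$. The variance of $\hat F_k(x)$ is at most $C\|\hat K\|_1^2/n$. By (2.3) and $|\hat g'|\le\operatorname{av}|v_i|$, the latter bound has expectation at most $CA^4T/n$.

The conditional mean of $\hat f_k(x)$ is

$$(f*K_T)(x)+\frac1{2\pi}\int\exp(-\mathrm itx)K^*(t/T)\varphi(t)\Gamma(t)\,dt. \tag{3.5}$$

Split the integral using the factors $K^*(t/2)$ and $1-K^*(t/2)$. The first part is at most $C\int_{-2}^2|\Gamma|$. The second part equals $(f'*h)(x)$, where

$$h^*(t)=\{1-K^*(t/2)\}K^*(t/T)\Gamma(t)/(-\mathrm it).$$

It is therefore at most $L\|h\|_1$. Since $h^*$ is supported in $1\le|t|\le T$, Lemma 3.3 and (2.3) show that the supremum over $x$ of the integral in (3.5) has $\|\cdot\|_P$ at most $CA^3\sqrt{T/n}$.

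The corresponding term for $\hat F_k$ is at most $C\int_{-T}^T|\varphi(t)\Gamma(t)/t|dt$. Since $\|\varphi\|_2^2\le2\pi L$, its norm is at most $CA^2\sqrt{T/n}$. Now (2.2), (3.2) and the conditional independence of the two sets give

$$\sup_x\|\hat F_1(x)-F(x)\|_P\le Cr_{n,p},\qquad E|\hat f_2(x+\hat\alpha)-f(x+\hat\alpha)|\le Cr_{n,p}.$$

Except with probability $C/n$, both $\max|u_i|$ and the absolute sample median of the errors in $J_1$ are at most $1/2$. Then $|\alpha_0|\le1$. By (2.1) and Chebyshev's inequality,

$$E|\hat\alpha|I_{(|\alpha_0|\le1)}\le\int_{-2}^2P(|\hat F_1(x)-F(x)|\ge c|x|)\,dx\le\int_{-2}^2\min(1,Cr_{n,p}^2/x^2)\,dx\le Cr_{n,p}.$$

The Lipschitz property of $f$ completes the proof. □

## 4. Nonparametric density estimate of $f(x)$ based on signs

Now let $p>n/(\log n)^2$. The blocks may be too small for all their fitted values to be accurate, and we need another source of concentration. Put $m=n/p$ and $\nu=\min(m,\log n)$, so that $\nu\le m\le\nu^2$. With a new small constant $\kappa\le1/6$, set

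$$B_0=\lfloor\kappa\nu\rfloor,\quad B=6B_0,\quad N=\Big\lfloor\frac n{8B}\Big\rfloor,\quad q=2+\lfloor\kappa\sqrt{m/\nu}\rfloor,\quad t_0=\frac1{20L},\quad T=B_0qt_0.$$

We may assume that $\nu$ exceeds any given constant. Then $T$ is of order $\sqrt{m\nu}$, and it suffices to obtain the risk bound $CT^{-s}$. Since $T\le C\nu^{3/2}$, both $\exp(-B/4)$ and every term of the form $(\log n)^Cn^{-c}$ are at most $CT^{-s}$.

Choose at random $2B$ blocks of $N$ pairs of rows, with no row used twice. Let $J$ be the set of remaining rows, so that $|J|\ge n/2$.

### 4.1. Some lemmas

For a block with pairs $(i_l,j_l)$, write $\nabla v=(v_{i_l}-v_{j_l})_{l\le N}$. Then $\nabla y=\nabla\mu+\xi$, where the coordinates of $\xi$ are i.i.d. and symmetric. Define

$$S(z)=\max_{u\in V}\frac1N\sum_{l=1}^N\operatorname{sgn}(z_l)\operatorname{sgn}((\nabla u)_l),\qquad d(u)=\frac1{n^2}\sum_{i,j}\min(1,|u_i-u_j|).$$

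The criterion $S$ is a form of the regression depth of Rousseeuw and Hubert (1999). It is even and nonnegative, and changing one coordinate changes it by at most $2/N$.

Put $\varepsilon=C_2(\sqrt{B/m}+B^{-1/2})$, with a large absolute constant $C_2$. Then

$$q\varepsilon\le C\{\sqrt\kappa+(\kappa\nu)^{-1/2}\}, \tag{4.1}$$

with $C$ independent of $\kappa$. Thus $q\varepsilon$ may be taken as small as we wish.

**LEMMA 4.1.** *Each block satisfies, with probability at least $1-n^{-2}$,*

$$S(\xi)\le\varepsilon,\qquad d(u)\le C\{S(\xi-\nabla u)+\varepsilon\}\quad\text{for all }u\in V. \tag{4.2}$$

PROOF. First suppose that the triples $(i_l,j_l,\xi_l)$ are i.i.d., with independent components and uniform indices. For $u,\tilde u\in V$, the function

$$\operatorname{sgn}(\xi-u_i+u_j)\operatorname{sgn}(\tilde u_i-\tilde u_j)$$

is a signed sum of four indicators of intersections of two half-spaces in $(\boldsymbol x_i-\boldsymbol x_j,\xi)$. Such intersections have VC dimension at most $Cp$. By Theorem 2.1(iii), all the empirical means are within $\varepsilon$ of their expectations, except with probability $\exp(-5N^2/n)$.

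The expectation is zero for $u=0$. For $\tilde u=-u$ it is $\operatorname{av}_{i,j}P(|\xi_1|<|u_i-u_j|)\ge c\,d(u)$, by (2.1). This gives (4.2).

The actual law of a block is obtained by conditioning on the $2N$ indices being distinct. That event has probability at least $\exp(-4N^2/n)$. The actual failure probability is therefore at most $\exp(-N^2/n)\le n^{-2}$. □

By Markov's inequality, outside a set of choices of rows of probability $1/n$, the conditional probability that (4.2) fails in some block is at most $n^{-1/2}$. For the rest of this section we condition on such a choice. The errors in different blocks, and those in $J$, are independent.

Let $\Omega$ be the set of tuples $\omega=(i,(j_{kl})_{k\le B,\,l\le q})$ of distinct elements of $J$. Let $H$ be the space of complex functions on $\Omega$, with $\|z\|^2=\operatorname{av}_\omega|z(\omega)|^2$. Fix $t_1,\dots,t_q\in[0,t_0]$. For $v\in R^n$ and $k\le B$ define $\Phi_k(v)\in H$ by

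$$\Phi_k(v)(\omega)=\exp\Big\{\frac{\mathrm i}2\sum_{l=1}^qt_l(v_i-v_{j_{kl}})\Big\}.$$

We have $\|\Phi_k(u)-1\|^2\le2\operatorname{av}|\Phi_k(u)-1|\le Cq\,d(u)$. Hence there is $\Lambda=C_3q$ such that (4.2) implies

$$\|\Phi_k(u)-1\|^2\le\Lambda\{S(\xi-\nabla u)+\varepsilon\},\qquad u\in V. \tag{4.3}$$

From one block we estimate $\Phi_k(\mu)$ by the minimizer $Z\in H$ of

$$\Psi(z)=\sup_{v\in V}\big\{\|z-\Phi_k(v)\|^2-\Lambda S(\nabla y-\nabla v)\big\}. \tag{4.4}$$

This is a penalized center of all candidate fits. The construction is suggested by Minty's (1970) extension theorem for $1/2$-Hölder maps into Hilbert space.

**LEMMA 4.2.** (*Stability of the Center*). *The minimizer is unique and has the form $Z=\Phi_k(\mu)\zeta(\xi)$, where $|\zeta|\le1$ on $\Omega$. The function $E\zeta$ is real, and*

$$E\|\zeta-1\|^2\le72^{-2},\qquad var\langle\zeta,z\rangle\le C\Lambda/\sqrt N\quad\text{whenever }\|z\|\le1.$$

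PROOF. The function $\Psi(z)-\|z\|^2$ is finite and convex. Thus the minimizer is unique, and

$$\Psi(z)\ge\Psi(Z)+\|z-Z\|^2. \tag{4.5}$$

Projecting every coordinate onto the unit disk does not increase $\Psi$, so $|Z|\le1$. The substitution $v=\mu+u$ gives the stated form, and we may take $\mu=0$. Since $S$ is even and $\Phi_k(-u)=\overline{\Phi_k(u)}$, we have $\zeta(-\xi)=\overline{\zeta(\xi)}$. Hence $E\zeta$ is real.

When (4.2) holds, the choice $v=0$ in (4.4), together with (4.3), gives

$$\|\zeta-1\|^2-\Lambda\varepsilon\le\Psi(\zeta)\le\Psi(1)\le\Lambda\varepsilon.$$

So $E\|\zeta-1\|^2\le2\Lambda\varepsilon+4n^{-1/2}$, which is at most $72^{-2}$ by (4.1).

If $\xi$ and $\tilde\xi$ differ in $b$ coordinates, their functions $\Psi$ differ uniformly by at most $2\Lambda b/N$. Adding the two inequalities (4.5) yields

$$\|\zeta(\xi)-\zeta(\tilde\xi)\|^2\le2\Lambda b/N. \tag{4.6}$$

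Let $Y$ be the real or imaginary part of $\langle\zeta,z\rangle$, and let $Y_0$ be a median of $Y$. Let $b(\xi)$ be the least number of coordinates that must be changed to reach $\{Y\le Y_0\}$. The Efron–Stein inequality gives $var\,b\le N/2$. Since $P(b=0)\ge1/2$, it follows that $Eb\le\sqrt N$. By (4.6), $E(Y-Y_0)_+^2\le2\Lambda/\sqrt N$. The negative part is treated in the same way. □

**LEMMA 4.3.** *For an integer $1\le a\le B_0$ put*

$$Q=\varphi\Big(a\sum_lt_l\Big)\prod_l\varphi(-t_l)^a,\qquad \Pi=\prod_l|\varphi(t_l)|^a.$$

*There is an estimator $\hat Q$ with $E|\hat Q-Q|\le C\Pi n^{-1/5}$.*

PROOF. By (1.3),

$$|\varphi(t)-1|\le L|t|+0.2\le0.3,\qquad |t|\le2t_0. \tag{4.7}$$

Let $Z_k,Z_k^\circ$ be the estimates of $\Phi_k(\mu)$ from blocks $2k-1$ and $2k$. Let $\zeta_k,\zeta_k^\circ$ be the corresponding factors, and put $\gamma_k=E\zeta_k\,E\zeta_k^\circ$. Then $-1\le\gamma_k\le1$ and $\operatorname{av}(1-\gamma_k)\le1/36$.

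Some values of $\gamma_k$ may be negative. To avoid cancellation, we average over subsets of the blocks. Let $M\subset\{1,\dots,B\}$ contain each index independently with probability $1/3$. Write $E^\#$ for expectation over $M$ alone, restricted to the event $|M|\ge B_0$ without renormalization. Let $M_a$ be the $a$ smallest elements of $M$. Define

$$D=E^\#\operatorname{av}_\omega\prod_{k\in M}\bar Z_kZ_k^\circ,$$

$$U=E^\#\operatorname{av}_\omega\prod_{k\in M_a}\Phi_k(2y)\overline{Z_kZ_k^\circ}\prod_{k\in M\setminus M_a}\bar Z_kZ_k^\circ.$$

The vector $\mu$ cancels from both expressions, so $y$ may be replaced by $e$ and each $Z$ by its $\zeta$. The variable $W_\omega=\prod_{k\in M_a}\Phi_k(2e)(\omega)$ has mean $Q$. Hence the conditional mean of $U$ given the blocks is $QD_1$, where $D_1$ is obtained by deleting the factors $\Phi_k(2e)$. Since all $E\zeta$ are real,

$$ED=ED_1=g:=E^\#\operatorname{av}_\omega\prod_{k\in M}\gamma_k.$$

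We have $1-x/3\ge\exp(-x)$ on $[0,2]$, and $B\le\log n$. Jensen's and Hoeffding's inequalities therefore give

$$g\ge\operatorname{av}\prod_{k=1}^B\Big(1-\frac{1-\gamma_k}3\Big)-P(|M|<B/6)\ge\exp(-B/36)-\exp(-B/18)\ge g_0,$$

where $g_0=n^{-1/36}/2$.

Both $D$ and $D_1$ are affine in each $\zeta$ or its conjugate, with a coefficient of norm at most $1$. Lemma 4.2 and the Efron–Stein inequality show that their variances are at most $CB\Lambda/\sqrt N$.

It remains to consider the errors in $J$. Fix $M$. If $\omega$ and $\tilde\omega$ share no row, $W_\omega$ and $W_{\tilde\omega}$ are independent. If they share $b\ge1$ rows, their covariance has modulus at most $2\cdot4^b\Pi^2$, because each $|\varphi(t_l)|\ge1/2$. The proportion of such pairs of tuples is at most $\{(Bq+1)^2/|J|\}^b$. Summing over $b$, and then using Minkowski's inequality over $M$, we obtain

$$\|U-QD_1\|_P\le C\Pi Bq/\sqrt n.$$

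Take $\hat Q=U/\max(\operatorname{Re}D,g_0)$. Since $|Q|\le\Pi$,

$$E|\hat Q-Q|\le g_0^{-1}\{E|U-Qg|+\Pi E|D-g|\}\le C\Pi(\log n)^Cn^{1/36-1/4}\le C\Pi n^{-1/5}.\qquad\square$$

**LEMMA 4.4.** *There are a number $\alpha$, depending only on $f$, with $|\alpha|\le7L$, and an estimator $\hat\varphi$ such that*

$$E|\hat\varphi(t)-\varphi(t)\exp(-\mathrm i\alpha t)|\le CTn^{-1/5},\qquad |t|\le T.$$

PROOF. On $[0,2t_0]$ let $\theta$ be the principal argument of $\varphi$, and put $\alpha=\theta(t_0)/t_0$. By (4.7), $|\theta|\le0.31$ and $|\alpha|\le7L$.

For $x,y\in[0,t_0]$, Lemma 4.3 with $a=1$ and frequencies $(x,y,0,\dots,0)$ estimates

$$Q(x,y)=\varphi(x+y)\varphi(-x)\varphi(-y).$$

This number lies in the convex set $\{|z|\le1,\ \operatorname{Re}z\ge1/10\}$, on which the logarithm is Lipschitz. Projecting onto this set, we estimate $\log Q(x,y)$ with mean error $Cn^{-1/5}$.

Now $Q(x,0)=|\varphi(x)|^2$ and $\arg Q(x,y)=\theta(x+y)-\theta(x)-\theta(y)$. Integration gives

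$$\theta(x)-\alpha x=\frac1{t_0}\Big\{\int_0^x\arg Q(t_0,y)\,dy-\int_0^{t_0}\arg Q(x,y)\,dy\Big\}.$$

Consequently $\ell(x)=\log\varphi(x)-\mathrm i\alpha x$ has an estimator $\hat\ell(x)$ with mean error $Cn^{-1/5}$ for $0\le x\le t_0$.

For $0\le t\le T$ put $x=t/(B_0q)$. Use Lemma 4.3 with $a=B_0$ and all frequencies equal to $x$. In this case

$$\varphi(t)\exp(-\mathrm i\alpha t)=Q\exp\{-B_0q\,\overline{\ell(x)}\},$$

and the last exponential has modulus $1/\Pi$. Substitute $\hat Q$ and $\hat\ell$, and project onto the unit disk. Considering separately whether $B_0q|\hat\ell-\ell|$ exceeds $1$, we see that the error is at most

$$C\{|\hat Q-Q|/\Pi+B_0q|\hat\ell(x)-\ell(x)|\}.$$

This proves the assertion for $t\ge0$. For negative $t$ take complex conjugates. □

To locate the median we also need the balance between the two remote tails. Without a tail condition, Lemma 4.4 does not provide this. Let $\mathcal K(x)=\int_{-\infty}^xK$, which is bounded and Lipschitz, and put $R=T^s$.

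**LEMMA 4.5.** *The number $E\mathcal K(-e_1/R)$ can be estimated with mean error at most $CT^{-s}$.*

PROOF. In each block choose $\hat z\in\nabla V$ minimizing $S(\nabla y-z)$, in such a way that $\hat z-\nabla\mu$ is an odd function of $\xi$. To do so, subtract the orthogonal projection of $\nabla y$ on $\nabla V$, select a minimizer for the remainder by an odd rule, and add the projection back.

Say that the block *votes* on $(i,j)$ if $v_i-v_j$ has the same value for all $v\in V$ with $\nabla v=\hat z$. This value is its vote. Whether it votes depends only on the design, and the error of a vote is symmetric.

Under (4.2), every such $v$ satisfies $d(v-\mu)\le C\varepsilon$. Adding a large generic element of $V\cap\ker\nabla$ to $v$ makes every pair without a vote contribute $1$ to the sum defining $d$. Hence all but a proportion $C\varepsilon$ of the pairs receive a vote with error less than $1$.

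Call $(i,j)\in J^2$ *accepted* if at least $3/4$ of the $2B$ blocks give votes in a common interval of length $2$. Let $d_{ij}$ be the midpoint of such an interval. Call an accepted pair *wrong* if $|d_{ij}-\mu_i+\mu_j|>1$. For a wrong pair, at least $3/4$ of the blocks err strictly in the same direction. Thus each pair is wrong with probability at most $2\exp(-B/4)$.

If (4.2) holds in all blocks, at least $3/4$ of the pairs in $J^2$ are accepted, since $\varepsilon$ is small. Then at least half of the rows $j\in J$ have at least $|J|/2$ accepted partners. Choose one of these rows, $j_0$, uniformly at random, and let $J_0$ be its set of partners. If fewer than half of the rows qualify, use the estimate zero. The expected proportion of wrong pairs among $(i,j_0)$, $i\in J_0$, is at most $8\exp(-B/4)$.

Put $Y_i=y_i-d_{ij_0}$. Apart from the wrong pairs, $|Y_i-\mu_{j_0}-e_i|\le1$. Given the blocks and $j_0$, the errors in $J_0$ are i.i.d. with density $f$. By (1.3), the sample median $Y_0$ of the $Y_i$ satisfies $|Y_0-\mu_{j_0}|\le L+1$, except with probability $C\{\exp(-B/4)+n^{-1/2}\}$. Therefore $\operatorname{av}_{J_0}\mathcal K((Y_0-Y_i)/R)$ has mean error at most

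$$C\{R^{-1}+\exp(-B/4)+n^{-1/2}\}\le CT^{-s}.\qquad\square$$

### 4.2. The estimator and its risk

**THEOREM 4.1.** (*Upper Bound for $p>n/(\log n)^2$*). *For every design with $n/(\log n)^2<p\le n$, there is an estimator satisfying $E|\hat f(x)-f(x)|\le Cr_{n,p}$ for all $x$, all $\beta$ and all $f\in\mathcal F(s,L)$.*

PROOF. Let $f_\alpha=f(\cdot+\alpha)$ and $F_\alpha=F(\cdot+\alpha)$, with $\alpha$ as in Lemma 4.4. Put

$$\hat f_0(x)=\frac1{2\pi}\int\exp(-\mathrm itx)K^*(t/T)\hat\varphi(t)\,dt.$$

Then $E\|\hat f_0-f_\alpha\|_\infty\le C(T^{-s}+T^2n^{-1/5})\le CT^{-s}$. Next,

$$(F_\alpha*K_T)(x)=E\mathcal K\Big(\frac{x+\alpha-e_1}R\Big)+\frac1{2\pi}\int\exp(-\mathrm itx)\frac{K^*(t/T)-K^*(Rt)}{-\mathrm it}f_\alpha^*(t)\,dt.$$

For $|x|\le7L$, the first term is within $C/R$ of the number estimated in Lemma 4.5. In the second term replace $f_\alpha^*$ by $\hat\varphi$. The integrand is supported in $1/(2R)\le|t|\le T$, so this costs at most $CRT^2n^{-1/5}$ in mean supremum norm. We obtain a continuous $\hat F_0$ with

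$$E\sup_{|x|\le7L}|\hat F_0(x)-F_\alpha(x)|\le CT^{-s}.$$

Let $\hat x$ minimize $|\hat F_0-1/2|$ on $[-7L,7L]$. Since $F_\alpha(-\alpha)=1/2$, the quantity $|F(\hat x+\alpha)-1/2|$ is at most twice the last supremum. By (2.1), $E|\hat x+\alpha|\le CT^{-s}$. The estimator $\hat f(x)=\hat f_0(x+\hat x)$, truncated to $[0,L]$, has the required risk. □

## 5. Minimax theory of estimation of $f(x)$ in linear model

### 5.1. Some lemmas

The *one-way layout* is the design with $p$ groups, each having its own location parameter and having size $m$ or $m+1$, where now $m=\lfloor n/p\rfloor$. Its *group residuals* are the deviations of the observations from their group means.

**LEMMA 5.1.** *Let $f_+,f_-\in\mathcal F(s,L)$. If the two joint laws of all group residuals have total variation distance at most $1/2$, then every estimator of $f(0)$ has maximal risk at least $|f_+(0)-f_-(0)|/4$.*

PROOF. Give the group locations independent uniform laws on $[-R,R]$. As $R\to\infty$, the group means become, in total variation, uniform and independent of the errors. The distance $v_R$ between the two marginal laws of the data is therefore at most $1/2+o(1)$. The sum of the two Bayes risks is at least $|f_+(0)-f_-(0)|(1-v_R)$. □

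Fix an even, rapidly decreasing density $f_1$, with its maximum at zero and with $f_1^*$ supported in $[-1,1]$. One may take the normalized square of the inverse Fourier transform of a smooth, even, nonnegative function supported in $[-1/2,1/2]$. Let $f_0$ be the standard normal density.

Every density constructed below is even, is bounded by a fixed multiple of $f_0+f_1$, and belongs to $\mathcal F(s,L)$ for $L\ge L_0(s)$. The first construction is of the kind used for higher-order autocorrelations by Yellott and Iverson (1992).

**LEMMA 5.2.** *There are $f_\pm$ giving exactly the same law to the group residuals, with $f_+(0)-f_-(0)\ge c(p/n)^s$.*

PROOF. Put $T=m+2$ and $f_\pm(x)=f_1(x)(1\pm T^{-s}\cos Tx)$. These are densities because $f_1^*(T)=0$. In a group, the law of the residuals is determined by the products $\prod_jf_\pm^*(t_j)$ with $\sum_jt_j=0$.

Such a product vanishes unless each $t_j$ is within $1$ of $\epsilon_jT$, for some $\epsilon_j\in\{-1,0,1\}$. In that case $T|\sum\epsilon_j|\le m+1<T$, so $\sum\epsilon_j=0$. An even number of the $\epsilon_j$ are then nonzero, and the product is the same for both signs. Finally, $f_+(0)-f_-(0)=2f_1(0)T^{-s}$. □

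**LEMMA 5.3.** *There are $f_\pm$ satisfying the hypothesis of Lemma 5.1, with*

$$f_+(0)-f_-(0)\ge c\{p/(n\log(2+p/p_n))\}^{s/2}.$$

PROOF. Put $\Lambda=C_4\log(2+p/p_n)$, $T=\sqrt{\Lambda m}$ and $a=a_0T^{-s}$, with $C_4$ large and $a_0$ small. Define

$$\eta(x)=a\,\frac{f_1(Tx/\Lambda)}{f_1(0)}\cos Tx,\qquad \bar\eta=\int\eta f_0,\qquad f_\pm=\frac{f_0(1\pm\eta)}{1\pm\bar\eta}.$$

The transform $\eta^*$ is supported within distance $T/\Lambda$ of $\pm T$. Consider a group of size $m'\in\{m,m+1\}$. All expectations below refer to independent standard normal errors. Uniformly in $b\in R^1$,

$$m'E\eta(e_1+b)^2\le Ca^2T,\qquad m'|E\eta(e_1+b)|\le Ca\exp(-T^2/16). \tag{5.1}$$

The first bound uses $\int\eta^2\le Ca^2\Lambda/T$. The second uses Fourier inversion and $m\le T^2$. In particular $|\bar\eta|\le a/2$, which gives the asserted separation at zero.

Let $\sigma_k(y)$ be the $k$th elementary symmetric polynomial of $\eta(y_1),\dots,\eta(y_{m'})$. Expand each $\eta(e_j+b)$ into its mean and its centered part. The centered polynomial of degree $j$ has norm at most $(Ca^2T)^{j/2}$, by orthogonality. Thus (5.1) gives

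$$\|\sigma_k(e+b\mathbf 1)\|_P\le\vartheta^k,\qquad \vartheta=Ca\sqrt T\le1/2. \tag{5.2}$$

Write $e=r+\bar e\mathbf1$, where $r$ is the residual vector. The mean $\bar e$ is independent of $r$ and is distributed as $b_1+b_2$, with independent $N(0,1/(2m'))$ summands.

If $k\le\Lambda/2$ is odd, the Fourier transform of $b\mapsto\sigma_k(y+b\mathbf1)$ vanishes on $(-T/2,T/2)$. In integrating this function over $b_2$, we may therefore replace the normal density by the function $h$ with

$$h^*(t)=\{1-K^*(2t/T)\}\exp\{-t^2/(4m')\}.$$

Applying (2.3) after rescaling $t$ by $\sqrt{m'}$ shows that $\|h\|_1\le C\exp(-c\Lambda)$. The law of $r+b_1\mathbf1$ has density at most $\sqrt2$ with respect to the law of $e$. Minkowski's inequality and (5.2) now give

$$\|E(\sigma_k(e)\mid r)\|_P\le C\exp(-c\Lambda)\vartheta^k$$

for these $k$. For larger $k$ we use (5.2) directly. Put $q_\pm=E(\prod_j(1\pm\eta(e_j))\mid r)$. Only odd degrees occur in the difference, so

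$$\|q_+-q_-\|_P\le Ca\sqrt T\exp(-c\Lambda).$$

Since $s\ge1$, we have $m'a^2\le2a_0^2$. The arithmetic–geometric mean inequality gives $q_++q_-\ge2(1-a^2)^{m'/2}\ge1$. Hence the last bound also holds for $\|\sqrt{q_+}-\sqrt{q_-}\|_P$.

The likelihood ratios of $r$ under $f_\pm$ are $q_\pm/(1\pm\bar\eta)^{m'}$. By (5.1), this normalization changes the norm by at most $Ca\exp(-\Lambda/16)$. Squared Hellinger distance is subadditive over the $p$ groups, so for all residuals together it is at most

$$Ca_0^2\,pT^{1-2s}\exp(-c\Lambda)\le Ca_0^2(p/p_n)^{s+1/2}\exp(-c\Lambda)\le Ca_0^2,$$

provided $C_4$ is large. For small $a_0$ the total variation distance is at most $1/2$. □

### 5.2. Main result

**THEOREM 5.1.** (*Minimax Rate over All Fixed Designs*). *Let $s\ge1$, $L\ge1$ and $1\le p\le n$, and let $r_{n,p}$ be given by (1.4).*

(i) *For every design in model (1.1) there is an estimator $\hat f$, depending on the design and on $s,L$, such that*

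$$\sup_x\ \sup_{\beta\in R^p,\ f\in\mathcal F(s,L)}E|\hat f(x)-f(x)|\le Cr_{n,p}.$$

(ii) *If $L\ge L_0(s)$, then in the one-way layout every estimator satisfies*

$$\sup_{\beta\in R^p,\ f\in\mathcal F(s,L)}E|\hat f(0)-f(0)|\ge cr_{n,p}.$$

*The positive constants depend only on $s$ and $L$.*

PROOF. Part (i) combines Theorems 3.1 and 4.1. For part (ii), Lemmas 5.1–5.3 give the last two terms of (1.4).

For the first term, take an even, smooth, compactly supported function $\psi$ with $\int\psi=0$ and $\psi(0)=1$. Put $h=n^{-1/(2s+1)}$ and $f_\pm=f_0\pm a_0h^s\psi(\cdot/h)$. The squared Hellinger distance between the two laws of all $n$ errors is at most $Ca_0^2nh^{2s+1}=Ca_0^2$. For small $a_0$, Lemma 5.1 gives the bound $ch^s$. □

### 5.3. Remarks

The densities in the lower bound are symmetric and are dominated by a fixed rapidly decreasing function. The rate is therefore unchanged if one assumes symmetry, or imposes sufficiently large bounds on any finite number of moments. In this sense, the weak error assumptions of LAD analysis affect only the constants in the worst-design risk.

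The theorem identifies the hardest design of each size, and a particular design can be easier. The estimators use the values of $s$ and $L$, and smoothness $s<1$ is not treated. The estimator of section 4 serves to establish attainability; we do not claim that it can be computed efficiently.

## 6. Some related topics

The LAD test discussed by Li (1995) is standardized by an estimate of $\tau=[2f(0)]^{-1}$. The map $x\mapsto1/(2x)$ is bi-Lipschitz on $[1/L,L]$. After truncating estimators to the corresponding ranges, both parts of Theorem 5.1 apply to $\tau$. Formula (1.4) then gives the following thresholds.

**COROLLARY 6.1.** *Let $s\ge1$, $L\ge L_0(s)$ and $1\le p=p(n)\le n$. Consider estimation of $f(0)$ or of $\tau$, uniformly over $\beta$ and $f\in\mathcal F(s,L)$.*

(1) *The rate $n^{-s/(2s+1)}$ is attainable for every sequence of designs if and only if $p=O(n^{(2s-1)/(2s+1)})$.*

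(2) *Consistent estimation is possible for every sequence of designs if and only if $p=o(n)$.*

For Lipschitz densities, the rate $n^{-1/3}$ is thus available for all designs up to $p$ of order $n^{1/3}$. For $s=2$, the rate $n^{-2/5}$ is available up to $p$ of order $n^{3/5}$. These statements concern the scale parameter alone. The validity of the limiting distribution of an LAD test with growing $p$ is a separate question.
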